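\documentclass[11pt]{amsart}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{hyp}{Assumption}[section]

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\1}{\mathbf{1}}

\title[The cost of change points for Poisson processes]{The cost of change points for Poisson processes with covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Change points, Hellinger distance, Minimax risk, Model selection, Poisson processes.}
\subjclass[2020]{62M05, 62G05, 62C20}

\begin{document}

\begin{abstract}
We study $n$ independent Poisson processes whose intensities lie in a known family and form a step function of the covariate with at most $K$ pieces. For families with a H\"older parametrization, Sart obtained a squared Hellinger risk of order $K\log n/n$. We determine the minimax risk, up to constants, for all $2\le K\le n$ and every bounded family of finite doubling dimension. It is governed by a truncated Kullback--Leibler divergence. For $K\ge3$ it is of order $K\log(1+n/K)/n$ as soon as two members of the family have finite divergence, but it is of order $K/n$ for a translated rectangular pulse, and a continuum of intermediate rates occurs among mutually isometric families. For $K\ge3$ we also find the risk under small misspecification. It follows that oracle inequalities have no intermediate regime: when $n/K$ is large, their best remainder is of order either $K/n$ or $K\log(n/K)/n$, and we characterize the two cases.
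\end{abstract}
\maketitle

\section{Introduction}

Let $N_1,\dots,N_n$ be independent Poisson processes on a $\sigma$-finite measure space $(\TT,\mu)$, with integrable intensities $s_1,\dots,s_n$. The covariate of $N_i$ is its index $i$. We wish to estimate $s=(s_1,\dots,s_n)$ for the loss
$$H^2(s,s')=\frac1n\sum_{i=1}^nh^2(s_i,s_i'),\qquad h^2(\lambda,\lambda')=\frac12\int_\TT\big(\sqrt\lambda-\sqrt{\lambda'}\big)^2\dd\mu .$$
Given a family $\F$ of intensities, let $S_K$ be the set of sequences in $\F^n$ that are constant on the pieces of some partition of $\{1,\dots,n\}$ into at most $K$ intervals. The minimax risk is
$$R(n,K)=\inf_{\hat s}\sup_{s\in S_K}\E_s\big[H^2(s,\hat s)\big].$$

This is the change point problem of Section~5.2 of \citet{Sart}. If $\F=\{\lambda_\theta\}$ is indexed by a compact rectangle and $\theta\mapsto\sqrt{\lambda_\theta}$ is H\"older continuous in $\mathbb L^2(\mu)$, Corollary~5.2 of that paper gives
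\begin{equation}\label{eq:sart}
R(n,K)\le C\,\frac{K\log n}{n}.
\end{equation}
No regularity of the likelihood is required, and the supports may move with $\theta$. Our aim is to find how far \eqref{eq:sart} can be improved, family by family.

For a Gaussian mean the answer is known. Penalized least squares have risk of order $K\log(en/K)/n$ \citep{BM,Lebarbier}. This is the minimax rate for $K\ge3$, while the rate is $\log\log n/n$ for $K=2$; see \citet{GHZ}, which is the closest earlier work. Hellinger bounds with a logarithmic factor were proved by \citet{BB} for histograms, and by \citet{BC} for regression in one-parameter exponential families. \citet{FGL} treat the related problem of detecting a jump or a bump in a constant Poisson intensity. We know of no result giving the order of $R(n,K)$ for general families.

The logarithm is usually explained by the number of partitions, which does not depend on $\F$. This explanation is incomplete. For every bounded family of finite doubling dimension and all $3\le K\le n$, we prove that
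\begin{equation}\label{eq:main}
R(n,K)\asymp\frac Kn\,\sup_{\substack{\lambda,\lambda'\in\F\\ \lambda\neq\lambda'}}\frac{\ell\,h^2(\lambda,\lambda')}{\KL_{2+\ell}(\lambda,\lambda')},\qquad \ell=\log\Big(1+\frac nK\,h^2(\lambda,\lambda')\Big).
\end{equation}
Here $\KL_u$ is the Kullback--Leibler divergence with the log-likelihood ratio truncated at $u$. The constants depend only on the dimension and the diameter of $\F$. A second formula covers $K=2$.

For example, the families $\{2\cdot\1_{[0,\theta]}\}$ and $\{\1_{[\theta,\theta+1]}\}$, with $\theta\in[0,1]$ and $\mu$ the Lebesgue measure, both satisfy $h^2(\lambda_\theta,\lambda_{\theta'})=|\theta-\theta'|$. Their sets $S_K$ are isometric, so no bound based on metric dimension can tell them apart. Yet for $K\ge3$ the first has risk of order $K\log(1+n/K)/n$ and the second $K/n$. We construct families isometric to these two with risk $K[\log(1+n/K)]^a/n$, for any $a\in(0,1)$.

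The bounds of \citet{Sart} come from an oracle inequality and thus tolerate misspecification. We extend \eqref{eq:main} to small neighbourhoods of $S_K$ and find that the intermediate rates cannot be the remainder of such an inequality. Among the families we consider, the logarithm can be removed from the oracle inequality if the members are uniformly singular with respect to each other, in the sense of Section~\ref{sec:oracle}. Otherwise its order cannot be reduced at all.

The upper bound is the harder half of \eqref{eq:main}. Given a pilot estimator with risk $KL/n$, we use one-sided tests to mark the places where it seems wrong, and we select among corrections at these places with independent data. This replaces $L$ by the optimal factor plus $\log L$. We then iterate on thinned copies of the observations. Several ingredients are borrowed. Clipped likelihood ratios go back to \citet{Huber}, screening before selection on a split sample appears in \citet{WR}, and selection after thinning in \citet{BirgePoisson}. The selection step uses the theorem of \citet{Sart}, itself based on \citet{BirgeT}. There is also an analogy with classification, where a logarithm that is needed for rich classes under noise \citep{MN} disappears without noise \citep{HLW}, and can then be reduced or removed by combining several subsamples \citep{Simon,Hanneke}. We make no claim about the computational cost of our estimator.

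Section~\ref{sec:general} contains the general theorems and Section~\ref{sec:oracle} their consequence for oracle inequalities. Parametric examples are in Section~\ref{sec:examples}, and the proofs in Section~\ref{sec:proofs}.

We end with some notation. An intensity is a non-negative integrable function, defined up to null sets, and $\|\cdot\|_1$ is the norm of $\mathbb L^1(\mu)$. We set $d^2=nH^2$, $x\wedge y=\min(x,y)$ and $\log_+x=\max(\log x,0)$. The distance from a point to a set is the infimum of the distances to its elements. A set is $\eta$-separated if its points are at mutual distances larger than $\eta$. The letters $c$ and $C$ denote positive constants whose values may vary, and $x\asymp y$ means $cy\le x\le Cy$.

\section{The minimax risk for a general family}\label{sec:general}

We work under the following assumption.

\begin{hyp}\label{hyp}
The diameter $\rho$ of $(\F,h)$ is positive and finite. There exists $D\ge1$ such that, for all $\eta>0$ and $x\ge1$, an $\eta$-separated subset of a ball of $\F$ with radius $x\eta$ has at most $(2x)^D$ points.
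\end{hyp}

It holds when $\F$ is indexed by a compact rectangle, not reduced to a point, and $h(\lambda_\theta,\lambda_{\theta'})\asymp\sum_j|\theta_j-\theta_j'|^{\alpha_j}$ with all $\alpha_j>0$. This is the two-sided form of Assumption~5.1 of \citet{Sart}. The one-sided form alone does not imply Assumption~\ref{hyp}.

\subsection{A truncated divergence.}
For $u\in[2,+\infty]$, let
$$\KL_u(\lambda,\lambda')=\int_\TT\Big[\lambda\Big(u\wedge\log\frac{\lambda}{\lambda'}\Big)-\lambda+\lambda'\Big]\dd\mu,$$
with the conventions $0/0=1$, $0\log0=0$ and $x/0=+\infty$ for $x>0$. Then $\KL=\KL_\infty$ is the Kullback--Leibler divergence between the laws of the two Poisson processes.

\begin{lemma}\label{lem:KL}
Let $\lambda\ne\lambda'$, $h=h(\lambda,\lambda')$ and $2\le u<\infty$. Set
$$\tilde\lambda=\lambda\wedge(e^u\lambda')\qquad\text{and}\qquad\psi=u\wedge\log_+\frac{\lambda}{16\lambda'}.$$
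Then
\begin{gather}
\KL_u(\lambda,\lambda')=\KL(\tilde\lambda,\lambda')+(u-1)\|\lambda-\tilde\lambda\|_1,\label{eq:split}\\
2h^2\le\KL_u(\lambda,\lambda')\le\int\psi\lambda\dd\mu+18h^2\le13\,uh^2.\label{eq:compare}
\end{gather}
On $(0,+\infty)$, the map $x\mapsto\KL_{2+x}(\lambda,\lambda')$ is non-decreasing and the map $x\mapsto\KL_{2+x}(\lambda,\lambda')/x$ is non-increasing.
\end{lemma}

For $M>0$ and $\tau\ge1$, define
$$\Lambda(M,\tau)=\sup_{\substack{\lambda,\lambda'\in\F\\ \lambda\neq\lambda'}}\frac{\ell\,h^2(\lambda,\lambda')}{\KL_{2+\ell/\tau}(\lambda,\lambda')},\qquad\text{where }\ell=\log\big(1+Mh^2(\lambda,\lambda')\big).$$
Identity \eqref{eq:split} gives the meaning of this quantity. Consider a stretch of about $\ell/\KL_{2+\ell/\tau}(\lambda,\lambda')$ processes with intensity $\lambda$. After the deletion of about $\tau$ of its points, its divergence from $\lambda'$ is at most of order $\ell$, so it can hide among $M$ processes with intensity $\lambda'$. The ratio above is the loss, measured by $d^2$, for missing this stretch.

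By Lemma~\ref{lem:KL}, $\Lambda$ is non-decreasing in both variables, $\Lambda(M,2\tau)\le2\Lambda(M,\tau)$, and
\begin{equation}\label{eq:range}
\frac{\tau\wedge\log(1+M\rho^2)}{39}\le\Lambda(M,\tau)\le\frac{\log(1+M\rho^2)}{2}.
\end{equation}

\subsection{Several change points.}
Our upper bound is attained by a single estimator, which knows neither $K$ nor the distance from $s$ to $S_K$.

\begin{thm}\label{thm:upper}
Under Assumption~\ref{hyp}, there is an estimator $\hat s$ such that, for every sequence of intensities $s$ and all $K\in\{1,\dots,n\}$,
$$\E_s\big[H^2(s,\hat s)\big]\le C\,\frac Kn\Big[\tau+\Lambda\Big(\frac nK,\tau\Big)\Big]\qquad\text{with }\tau=1+\frac nK\,H^2(s,S_K).$$
The constant $C$ depends only on $D$ and $\rho$.
\end{thm}

For $\delta>0$, let $R(n,K,\delta)$ be the minimax risk over the sequences such that $H^2(s,S_K)\le\delta K/n$, and let $R(n,K,0)=R(n,K)$.

\begin{thm}\label{thm:lower}
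Let $\F$ be any family with diameter $\rho\in(0,+\infty)$. For all $3\le K\le n$ and $\delta\ge0$,
$$R(n,K,\delta)\ge c\,\frac Kn\,\Lambda\Big(\frac nK,1+\delta\Big),$$
where $c>0$ depends only on $\rho$.
\end{thm}

When $\delta\le\log(1+n/K)$, the left-hand side of \eqref{eq:range} shows that $1+\delta\le C\Lambda(n/K,1+\delta)$. The two theorems therefore match.

\begin{cor}\label{cor:rate}
Under Assumption~\ref{hyp}, for all $3\le K\le n$ and $0\le\delta\le\log(1+n/K)$,
$$R(n,K,\delta)\asymp\frac Kn\,\Lambda\Big(\frac nK,1+\delta\Big),$$
with constants depending only on $D$ and $\rho$.
\end{cor}

Formula \eqref{eq:main} is the case $\delta=0$. For $\delta>\log(1+n/K)$, Theorem~\ref{thm:upper} bounds the risk by a multiple of the approximation error $\delta K/n$.

\subsection{A single change point.}
When $K=2$, a short stretch must lie at one end of the sequence. Its position is essentially known and only its scale is not. Let
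$$\Lambda_2(n)=\sup\ \min_{1\le j\le J}\frac{\ell\,h^2(\lambda_j,\lambda')}{\KL_{2+\ell}(\lambda_j,\lambda')},\qquad\text{where }\ell=\log(1+J).$$
The supremum is over all $J\ge1$ and $\lambda',\lambda_1,\dots,\lambda_J\in\F$ such that
\begin{equation}\label{eq:chain}
h^2(\lambda_{j+1},\lambda')\le\tfrac12h^2(\lambda_j,\lambda')\quad\text{for }j<J,\qquad h^2(\lambda_J,\lambda')\ge1/n .
\end{equation}
It is $0$ if there is no such system.

\begin{thm}\label{thm:two}
Under Assumption~\ref{hyp}, for all $n\ge2$,
$$R(n,2)\asymp\frac{1+\Lambda_2(n)}{n},$$
with constants depending only on $D$ and $\rho$.
\end{thm}

Condition \eqref{eq:chain} forces $2^{J-1}\le n\rho^2$. Hence $\Lambda_2(n)\le C\log\log(3n)$, and the Gaussian rate is the worst possible one.

\section{Oracle inequalities}\label{sec:oracle}

Theorem~\ref{thm:upper} and \eqref{eq:range} give
\begin{equation}\label{eq:oracle}
\E_s\big[H^2(s,\hat s)\big]\le C\min_{1\le K\le n}\Big\{H^2(s,S_K)+\frac Kn\log\Big(1+\frac nK\Big)\Big\}.
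\end{equation}
We ask whether the second term can be reduced if one accepts a larger constant in front of the first. Set
$$\sigma=\inf_{\substack{\lambda,\lambda'\in\F\\ \lambda\neq\lambda'}}\ \frac{1}{h^2(\lambda,\lambda')}\int_{\{\lambda'=0\}}\lambda\dd\mu,$$
and say that $\F$ is \emph{uniformly singular} if $\sigma>0$.

\begin{thm}\label{thm:gap}
Let $\F$ satisfy Assumption~\ref{hyp}.
\begin{enumerate}
\item[(i)] If $\sigma>0$, the estimator of Theorem~\ref{thm:upper} satisfies, for all $s$,
$$\E_s\big[H^2(s,\hat s)\big]\le C\Big(1+\frac1\sigma\Big)\min_{1\le K\le n}\Big\{H^2(s,S_K)+\frac Kn\Big\},$$
where $C$ depends only on $D$ and $\rho$.
\item[(ii)] If $\sigma=0$, then for every $C'>0$ there are $c',M_0>0$, depending only on $\F$ and $C'$, with the following property. For all $K\ge3$, $n\ge M_0K$ and every estimator $\hat s$, there is a sequence $s$ such that
$$\E_s\big[H^2(s,\hat s)\big]\ge C'H^2(s,S_K)+c'\,\frac Kn\log\frac nK .$$
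\end{enumerate}
\end{thm}

Thus a family may have a minimax risk far below $K\log(n/K)/n$ and still admit no improvement of \eqref{eq:oracle}. Section~\ref{sec:iso} gives examples.

\section{Parametric families}\label{sec:examples}

\subsection{Reliability models.}
Very little regularity is needed to recover the Gaussian rates.

\begin{cor}\label{cor:regular}
Let $\F$ satisfy Assumption~\ref{hyp}. If $\KL(\lambda,\lambda')<\infty$ for some distinct $\lambda,\lambda'\in\F$, then
$$R(n,K)\asymp\frac Kn\log\Big(1+\frac nK\Big)\qquad\text{for }3\le K\le n.$$
If $\F$ contains $\{a\lambda',\,1\le a\le a_0\}$ for some $\lambda'\ne0$ and $a_0>1$, then moreover $R(n,2)\asymp\log\log(3n)/n$ for $n\ge2$. The constants depend only on $\F$.
\end{cor}

The first assertion follows from Corollary~\ref{cor:rate}, \eqref{eq:range} and $\KL_u\le\KL$. For the second, apply Theorem~\ref{thm:two} with $\lambda_j=(1+\varepsilon2^{-j})^2\lambda'$ and $\varepsilon$ small, so that $\psi=0$ in \eqref{eq:compare}.

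This covers the Duane, Goel--Okumoto and S-shaped models considered by \citet{Sart}, where $\sqrt{\lambda_\theta(t)}$ equals $\theta_1t^{\theta_2}$, $\theta_1e^{-\theta_2t}$ and $\theta_1\sqrt te^{-\theta_2t}$ respectively. We let $\theta$ range over a non-degenerate compact rectangle on which $\theta_1>0$ and $\lambda_\theta$ is integrable. The map $\theta\mapsto\sqrt{\lambda_\theta}$ is then a smooth injective immersion, hence bi-Lipschitz, and Assumption~\ref{hyp} holds. For these models and $K\ge3$, the only possible improvement of \eqref{eq:sart} is to replace $\log n$ by $\log(1+n/K)$.

\subsection{Translated pulses.}
Suppose now that the events of each process occur during a period of known length and unknown starting time.

\begin{prop}\label{prop:pulse}
Let $\gamma>-1$ and $g(t)=[t(1-t)]^\gamma\1_{(0,1)}(t)$. Let $\mu$ be the Lebesgue measure on $\TT=[0,2]$ and $\F=\{g(\cdot-\theta),\,0\le\theta\le1\}$. For $2\le K\le n$,
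$$nR(n,K)\asymp\begin{cases}K&\text{if }\gamma<1,\\ \log\log(3n)&\text{if }\gamma\ge1\text{ and }K=2,\\ K\log(1+n/K)&\text{if }\gamma\ge1\text{ and }K\ge3,\end{cases}$$
with constants depending only on $\gamma$. The family is uniformly singular if and only if $\gamma<1$.
\end{prop}

For every $\gamma$, the Kullback--Leibler divergence between distinct members of this family is infinite. The threshold $\gamma=1$ is only visible after truncation.

\subsection{Isometric families with prescribed rates.}\label{sec:iso}
The range between the two preceding behaviours can be filled without changing the Hellinger geometry.

\begin{prop}\label{prop:iso}
Let $w$ be a function on $[2,+\infty)$ such that $w(2)=1$ and both $w(u)$ and $u/w(u)$ are non-decreasing. There is a family $\F=\{\lambda_\theta,\,0\le\theta\le1\}$ such that $h^2(\lambda_\theta,\lambda_{\theta'})=|\theta-\theta'|$ and, with universal constants,
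\begin{align*}
nR(n,2)&\asymp w\big(2+\log\log(3n)\big)&&\text{for }n\ge2,\\
nR(n,K)&\asymp K\,w\big(2+\log(n/K)\big)&&\text{for }3\le K\le n.
\end{align*}
\end{prop}

All these families satisfy Assumption~5.1 of \citet{Sart} with the same constants. The choice $w(u)=(u/2)^a$ gives the rates announced in the introduction. If $w$ is unbounded, Theorem~\ref{thm:gap}(i) forces $\sigma=0$. The remainder in \eqref{eq:oracle} is then optimal in the sense of Theorem~\ref{thm:gap}(ii), however slowly $w$ grows.

\section{Proofs}\label{sec:proofs}

We use the following standard facts on Poisson processes; see \citet{BirgePoisson}. The Hellinger affinity between $\P_s$ and $\P_{s'}$ is $\exp(-d^2(s,s'))$, and their Kullback--Leibler divergence is $\sum_i\KL(s_i,s_i')$. If $\sum_jp_j\le1$, thinning produces independent observations with intensities $p_js$. Randomized estimators may be allowed, since replacing $\sqrt{\hat s}$ by its conditional expectation given the data does not increase the risk.

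We also need Theorem~2.1 of \citet{Sart}, for models reduced to one point. After replacing the estimator by a nearest candidate, it reads as follows.

\begin{thm}[Sart]\label{thm:select}
Let $\mathcal V$ be a finite set of sequences of intensities, and let $\Delta:\mathcal V\to[0,+\infty)$ satisfy $\sum_ve^{-\Delta(v)}\le1$. There is an estimator $\hat s$ with values in $\mathcal V$ such that, for all $s$ and a universal constant $C$,
$$\E_s\big[d^2(s,\hat s)\big]\le C\min_{v\in\mathcal V}\big\{d^2(s,v)+\Delta(v)+1\big\}.$$
\end{thm}

When a candidate is listed several times, we give it the smallest of its weights.

\subsection{Proof of Lemma~\ref{lem:KL}.}
The integrands of $\KL_u(\lambda,\lambda')$ and $\KL(\tilde\lambda,\lambda')$ agree where $\lambda\le e^u\lambda'$. Elsewhere they equal $(u-1)\lambda+\lambda'$ and $(u-1)\tilde\lambda+\lambda'$. This gives \eqref{eq:split}.

From $2(1-r^{-1/2})\le\log r\le2(\sqrt r-1)$ we get
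\begin{equation}\label{eq:elem}
(\sqrt r-1)^2\le r\log r-r+1\le(2\sqrt r+1)(\sqrt r-1)^2 .
\end{equation}
The first inequality of \eqref{eq:compare} follows, since $(u-1)\lambda+\lambda'\ge(\sqrt\lambda-\sqrt{\lambda'})^2$. Where $\lambda\le16\lambda'$, the integrand of $\KL_u$ is at most $9(\sqrt\lambda-\sqrt{\lambda'})^2$ by \eqref{eq:elem}, and $\psi=0$. Elsewhere it is at most
$$\psi\lambda+(\log16-1)\lambda+\lambda'\le\psi\lambda+2\lambda,$$
and $\lambda\le\frac{16}9(\sqrt\lambda-\sqrt{\lambda'})^2$. This gives the second inequality, and also $\int\psi\lambda\dd\mu\le4uh^2$, whence the third. Finally, $x\mapsto\KL_{2+x}(\lambda,\lambda')$ is non-decreasing, concave and positive on $[0,+\infty)$, which implies the last assertion.\qed

\subsection{Proof of Theorem~\ref{thm:upper} and of the upper bound in Theorem~\ref{thm:two}.}
We fix $K\le n$ and $\tau\ge1$, set $M=n/K$, and treat two cases together:
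\begin{itemize}
\item[(a)] $K$ and $\tau$ are arbitrary, and $\Gamma=\Lambda(M,\tau)$;
\item[(b)] $K=2$, $\tau=1$ and $\Gamma=\Lambda_2(n)$.
\end{itemize}
In this subsection, constants depend only on $D$ and on an upper bound for $\rho$. The main step is the improvement of a pilot $v$.

\begin{prop}\label{prop:step}
Let $v\in S_K$. From two independent copies of $(N_1,\dots,N_n)$, one can build an estimator $\hat s$ such that, whenever $d^2(s,S_K)\le K\tau$,
$$\E_s\big[d^2(s,\hat s)\big]\le CK\Big[\tau+\Gamma+\log\Big(1+\frac{d^2(s,v)}{K}\Big)\Big].$$
\end{prop}

Its proof occupies Sections~\ref{sec:windows} to~\ref{sec:patches}.

\subsubsection{Windows and nets.}\label{sec:windows}
Set $A=132(\tau+\Gamma+\rho^2)$. The letter $m$ denotes an element of $\{1,2,4,\dots\}$. For $\lambda'\in\F$, let
$$\A(\lambda',m)=\{\lambda\in\F,\ A\le mh^2(\lambda,\lambda')<2A\}.$$
For each integer $r\ge1$, let $\Net(\lambda',m,r)$ be a maximal $(mr)^{-1/2}$-separated subset of $\A(\lambda',m)$. By Assumption~\ref{hyp},
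\begin{equation}\label{eq:net}
|\Net(\lambda',m,r)|\le(8Ar)^{D/2}.
\end{equation}

A \emph{window} of scale $m$ is a set $W=\{2m(j-1)+1,\dots,2mj\}$, with $j$ an integer, that is contained in $\{1,\dots,n\}$. Its two halves $W^-$ and $W^+$ have length $m$. Fix a partition into at most $K$ intervals on which $v$ is constant, and call them the pieces of $v$. A window is \emph{admissible} if it lies in one piece. We then write $\lambda_W$ for the value of $v$ on it.

\begin{lemma}\label{lem:levels}
One can attach numbers $\ell_W\ge0$ and $\omega_W\in(0,1]$ to the admissible windows so that the following holds.
\begin{enumerate}
\item[(i)] If $W$ has scale $m$ and $\lambda\in\A(\lambda_W,m)$, then $m\KL_{2+\ell_W/\tau}(\lambda,\lambda_W)\ge132\,\ell_W$.
\item[(ii)] $\sum_W\omega_We^{-3\ell_W}\le16K$.
\item[(iii)] Let $I$ be the intersection of a piece of $v$ with a piece of another partition into at most $K$ intervals. If $I$ contains exactly $r\ge1$ windows of scale $m$, then $\omega_W\ge r^{-2}$ for each of them.
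\end{enumerate}
\end{lemma}

\begin{proof}
In case (a), take $\omega_W=1$ and $\ell_W=\log_+(M/m)$. Then (iii) is clear, and the sum in (ii) is at most
$$\sum_m\frac n{2m}\Big(1\wedge\frac mM\Big)^3\le2K.$$
For (i) we may assume $\ell_W>0$. Put $h=h(\lambda,\lambda_W)$ and $\ell=\log(1+Mh^2)$. Since $h^2\ge1/m$, we have $\ell\ge\ell_W$. By Lemma~\ref{lem:KL} and the definition of $\Lambda$,
$$\frac{m\KL_{2+\ell_W/\tau}(\lambda,\lambda_W)}{\ell_W}\ge\frac{m\KL_{2+\ell/\tau}(\lambda,\lambda_W)}{\ell}\ge\frac{mh^2}{\Gamma}\ge132 .$$

In case (b), consider one piece of $v$, with value $\lambda'$. Take $\omega_W=j^{-2}$, where $j$ is the rank of $W$ among the windows of the same scale in this piece, counted from the nearer end. These weights add up to at most $4$ at each scale. Since $K=2$, the interval $I$ in (iii) is an initial or a final segment of its piece, so (iii) holds.

For $m\le n$, let $J_m$ be the largest $J\in\{1,\dots,n\}$ such that
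$$m\KL_{2+\log J}(\lambda,\lambda')\ge132\log J\qquad\text{for all }\lambda\in\A(\lambda',m).$$
The value $J=1$ always qualifies. Taking $\ell_W=\log J_m$ gives (i).

We claim that, for each $J$, fewer than $2J$ scales satisfy $J_m=J$. This is clear for $J=n$. Let $J<n$ and $\ell=\log(1+J)$. Each such scale provides some $\lambda\in\A(\lambda',m)$ with $m\KL_{2+\ell}(\lambda,\lambda')<132\ell$, and therefore
$$\frac{\ell\,h^2(\lambda,\lambda')}{\KL_{2+\ell}(\lambda,\lambda')}>\frac A{132}>\Lambda_2(n).$$
If there were $2J$ such scales, keeping every other one would give $J$ intensities satisfying \eqref{eq:chain}, contrary to the definition of $\Lambda_2(n)$. This proves the claim. Hence $\sum_mJ_m^{-3}\le\sum_J2J^{-2}\le4$, and each piece contributes at most $16$ to the sum in (ii).
\end{proof}

\subsubsection{The tests.}
We use the first copy of the data to \emph{mark} some admissible windows. If $\ell_W<A$, the window $W$ is always marked.

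Suppose that $\ell_W\ge A$. Let $m$ be the scale of $W$ and $u=2+\ell_W/\tau$. Since $1\le\tau\le A$, we have $u\le u\tau\le3\ell_W$. For $\lambda\in\Net(\lambda_W,m,1)$ and a half $U$ of $W$, set
$$\psi_\lambda=u\wedge\log_+\frac{\lambda}{16\lambda_W},\qquad b_\lambda=m\int\psi_\lambda\lambda\dd\mu,\qquad X_{U,\lambda}=\sum_{i\in U}\int\psi_\lambda\dd N_i .$$
We say that $U$ is \emph{positive} if $X_{U,\lambda}\ge b_\lambda/8$ for some $\lambda\in\Net(\lambda_W,m,1)$. We mark $W$ if both its halves are positive.

\begin{lemma}\label{lem:test}
Let $\ell_W\ge A$ and let $U$ be a half of $W$. Then
$$\P_v(U\text{ is positive})\le(8A)^{D/2}e^{-3\ell_W}.$$
If $\sum_{i\in U}h^2(s_i,\bar\lambda)\le\tau$ for some $\bar\lambda\in\A(\lambda_W,m)$, then $\P_s(U\text{ is positive})\ge1/2$.
\end{lemma}

\begin{proof}
By \eqref{eq:compare} and Lemma~\ref{lem:levels}(i),
$$b_\lambda\ge132\ell_W-36A\ge96\ell_W.$$
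Since $(e^{\psi_\lambda}-1)\lambda_W\le\psi_\lambda e^{\psi_\lambda}\lambda_W\le\psi_\lambda\lambda/16$, the exponential formula for Poisson processes gives $\E_v[\exp X_{U,\lambda}]\le e^{b_\lambda/16}$. Thus
$$\P_v(X_{U,\lambda}\ge b_\lambda/8)\le e^{-b_\lambda/16}\le e^{-3\ell_W},$$
and the first assertion follows from \eqref{eq:net}.

For the second, choose $\lambda\in\Net(\lambda_W,m,1)$ with $mh^2(\lambda,\bar\lambda)\le1$. Then $\sum_{i\in U}h^2(s_i,\lambda)\le4\tau$. As $s_i\ge\lambda/2-(\sqrt{s_i}-\sqrt\lambda)^2$ and $0\le\psi_\lambda\le u$,
$$\E_s[X_{U,\lambda}]\ge b_\lambda/2-8u\tau\ge b_\lambda/2-24\ell_W\ge b_\lambda/4 .$$
The variance of $X_{U,\lambda}$ is at most $u\,\E_s[X_{U,\lambda}]$. Chebyshev's inequality gives
$$\P_s(X_{U,\lambda}<b_\lambda/8)\le\frac{4u}{\E_s[X_{U,\lambda}]}\le\frac{16u}{b_\lambda}\le\frac12 .$$
\end{proof}

The next lemma is where we use both halves. Without this requirement, one error of the pilot could cause a mark at every scale.

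\begin{lemma}\label{lem:count}
Let $\Omega$ be the sum of $\omega_W$ over the marked windows. For all $s$,
$$\E_s[\Omega]\le16K\big[e^{3A}+4(8A)^{D/2}\big]+16\,d^2(s,v).$$
\end{lemma}

\begin{proof}
For $U\subset\{1,\dots,n\}$, let
$$\phi(U)=1-\exp\Big(-\sum_{i\in U}h^2(s_i,v_i)\Big).$$
This is the squared Hellinger distance between the laws of $(N_i)_{i\in U}$ under $s$ and under $v$. An event $E$ depending only on these processes satisfies $(\sqrt{\P_s(E)}-\sqrt{\P_v(E)})^2\le2\phi(U)$, and so
$$\P_s(E)\le2\P_v(E)+\big(1\wedge4\phi(U)\big).$$
If $q_\pm,y_\pm\in[0,1]$, $p\ge0$ and $q_\pm\le p+y_\pm$, then $q_-q_+\le2p+y_-y_+$. By the independence of the two halves and Lemma~\ref{lem:test},
$$\P_s(W\text{ is marked})\le\big[e^{3A}+4(8A)^{D/2}\big]e^{-3\ell_W}+16\,\phi(W^-)\phi(W^+),$$
where the term $e^{3A}$ covers the case $\ell_W<A$.

We multiply by $\omega_W$ and sum. The first term is handled by Lemma~\ref{lem:levels}(ii). For the second, note that
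$$\phi(W^-)\phi(W^+)=\phi(W^-)+\phi(W^+)-\phi(W).$$
Each half is either a singleton or a window, and is a half of only one window. The sum over all windows, admissible or not, therefore telescopes and is at most $\sum_i\phi(\{i\})\le d^2(s,v)$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:step}.}\label{sec:patches}
A \emph{patch} is a triple $\pi=(W,Q,\lambda)$ in which $W$ is a marked window of some scale $m$, $Q\supset W$ is a union of $r\ge1$ consecutive windows of scale $m$, and $\lambda\in\Net(\lambda_W,m,r)$. Its weight is
$$\Delta(\pi)=\log\Big[\Big(1+\frac\Omega K\Big)\frac{2r^3(8Ar)^{D/2}}{\omega_W}\Big].$$
Given $W$ and $r$, there are at most $r$ choices for $Q$. By \eqref{eq:net},
$$\sum_\pi e^{-\Delta(\pi)}\le\frac{\Omega}{1+\Omega/K}\sum_{r\ge1}\frac1{2r^2}\le K.$$

Let $\Pi$ be a set of patches, possibly empty, whose intervals $Q$ are disjoint. Let $v^\Pi$ be equal to $\lambda$ on $Q$ for each $(W,Q,\lambda)\in\Pi$, and to $v$ elsewhere. Give it the weight $\Delta(\Pi)=K+\sum_{\pi\in\Pi}\Delta(\pi)$. Then
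$$\sum_\Pi e^{-\Delta(\Pi)}\le e^{-K}\prod_\pi\big(1+e^{-\Delta(\pi)}\big)\le1 .$$
We define $\hat s$ by applying Theorem~\ref{thm:select} to these candidates and to the second copy of the data. For any choice of $\Pi$ depending only on $s$ and on the first copy,
\begin{equation}\label{eq:selected}
\E_s\big[d^2(s,\hat s)\big]\le C\,\E_s\big[d^2(s,v^\Pi)+\Delta(\Pi)\big].
\end{equation}

\emph{Choice of $\Pi$.} Take $\bar s\in S_K$ with $d^2(s,\bar s)\le2K\tau$. The pieces of $v$ and $\bar s$ cut $\{1,\dots,n\}$ into at most $2K$ intervals $I$. On such an interval, let $\bar\lambda$ and $\lambda'$ be the values of $\bar s$ and $v$, and let $a_I=|I|h^2(\bar\lambda,\lambda')$. Then
\begin{equation}\label{eq:sumA}
\sum_Ia_I=d^2(\bar s,v)\le4K\tau+2d^2(s,v).
\end{equation}
Intervals with $a_I=0$ need no correction, and we discard them. For the others, since $0<h^2(\bar\lambda,\lambda')\le A$, there is a scale $m$ such that $\bar\lambda\in\A(\lambda',m)$. Let $r_I\ge0$ be the number of windows of this scale contained in $I$, and let $Q_I$ be their union. We have $|I\setminus Q_I|\le4m$, so
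\begin{equation}\label{eq:aI}
2Ar_I\le a_I\le4Ar_I+8A .
\end{equation}
If one of these $r_I$ windows is marked, let $W$ be the first such window. We put in $\Pi$ a patch $(W,Q_I,\lambda)$ with $mr_Ih^2(\lambda,\bar\lambda)\le1$. Otherwise we leave $I$ unpatched.

\emph{Approximation error.} A patched interval contributes at most $2+8A$ to $d^2(\bar s,v^\Pi)$, and an unpatched one contributes $a_I$. Call one of the $r_I$ windows \emph{clean} if $\sum_{i\in W}h^2(s_i,\bar s_i)\le\tau$, and let $g_I$ be the number of clean ones. All these windows are disjoint as $I$ varies, so $\sum_I(r_I-g_I)\le2K$. By Lemma~\ref{lem:test}, the clean windows are marked independently, each with probability at least $1/4$. Thus $I$ is unpatched with probability at most $(3/4)^{g_I}$. By \eqref{eq:aI},
$$\E_s\big[d^2(\bar s,v^\Pi)\big]\le2K(2+8A)+4A\sum_I\big[r_I-g_I+g_I(3/4)^{g_I}\big]\le CKA .$$
Since $\tau\le A$, we also have $\E_s[d^2(s,v^\Pi)]\le CKA$.

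\emph{Weight.} By Lemma~\ref{lem:levels}(iii) and \eqref{eq:aI}, the patch used on $I$ has weight at most $\log(1+\Omega/K)+C\log(2+a_I)$. Complete the list $(a_I)$ with zeros to obtain $2K$ terms. Jensen's inequality, Lemma~\ref{lem:count} and \eqref{eq:sumA} give
\begin{align*}
\E_s[\Delta(\Pi)]&\le K+2K\log\Big(1+\frac{\E_s[\Omega]}K\Big)+CK\log\Big(2+\frac{\sum_Ia_I}{2K}\Big)\\
&\le CK\Big[A+\log\Big(1+\frac{d^2(s,v)}K\Big)\Big].
\end{align*}
As $A\le C(\tau+\Gamma)$, the proposition follows from \eqref{eq:selected}.\qed

\subsubsection{Iteration.}\label{sec:iteration}
For $p\in(0,1]$, the family $p\F$ satisfies Assumption~\ref{hyp} with the same $D$ and diameter at most $\rho$. Multiplication by $p$ multiplies $h^2$ and $\KL_u$ by $p$. The value of $\Gamma$ for $p\F$ is therefore $\Lambda(pM,\tau)$ or $\Lambda_2(pn)$, which is at most its value for $\F$.

The set $S_K$ is totally bounded. Fix a finite set $G_K\subset S_K$ such that every point of $S_K$ is within $d$-distance $1$ of $G_K$. Fix an integer $T\ge1$ with $4^T\ge2+2M\rho^2$. By thinning, we obtain for each $j\in\{1,\dots,T\}$ two observations with intensity $p_js$, where $p_j=2^{-j-1}$, and these $2T$ observations are independent.

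Start from any $v_{T+1}\in G_K$. For $j=T,\dots,1$, apply Proposition~\ref{prop:step} to the family $p_j\F$, the pilot $p_jv_{j+1}$ and the two observations of index $j$. Divide the result by $p_j$ to get $\hat s_j$, and let $v_j$ be a point of $G_K$ nearest to $\hat s_j$. Then
$$d(s,v_j)\le2d(s,\hat s_j)+d(s,S_K)+1 .$$

Suppose that $d^2(s,S_K)\le K\tau$. Set $B=\tau+\Gamma\ge1$ and $L_j=\E_s[d^2(s,v_j)]/K$. The pilot $v_{j+1}$ is independent of the observations of index $j$. Conditioning on it and using Jensen's inequality, we find a constant $C_1$ such that
$$L_j\le C_12^j\big[B+\log(1+L_{j+1})\big]\qquad\text{for }1\le j\le T.$$
Choose $C_2\ge1$ with $C_1[2+\log(8C_2)]\le C_2$. We show by downward induction that $L_j\le C_24^jB$. This holds for $j=T+1$, since $L_{T+1}\le2\tau+2M\rho^2$. If it holds for $j+1$, then $\log(1+L_{j+1})\le\log(8C_2)+2j+B$, and
$$L_j\le C_12^jB\big[2+2j+\log(8C_2)\big]\le C_14^jB\big[2+\log(8C_2)\big]\le C_24^jB .$$
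Taking $j=1$, we conclude that
\begin{equation}\label{eq:fixed}
\E_s\big[d^2(s,v_1)\big]\le4C_2K(\tau+\Gamma)\qquad\text{whenever }d^2(s,S_K)\le K\tau .
\end{equation}
In case (b), this is the upper bound of Theorem~\ref{thm:two}.

\subsubsection{Adaptation.}
Thin the data into two independent observations with intensity $s/2$. With the first, build the estimators of Section~\ref{sec:iteration}, in case (a) and for the family $\F/2$, for all $K\le n$ and all integers $\tau\ge1$. They take their values in a fixed finite set. Give the estimator of index $(K,\tau)$ the weight $K+\tau$. Select one of them by Theorem~\ref{thm:select} and the second observation, and multiply it by $2$ to get $\hat s$.

Since $K+\tau+1\le3K\tau$, \eqref{eq:fixed} gives
$$\E_s\big[d^2(s,\hat s)\big]\le CK\big[\tau+\Lambda(n/K,\tau)\big]$$
for all $K$ and all integers $\tau\ge1$ such that $d^2(s,S_K)\le K\tau$. Take for $\tau$ the integer part of $1+d^2(s,S_K)/K$. As $\Lambda$ is non-decreasing in $\tau$, this proves Theorem~\ref{thm:upper}.\qed

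\subsection{Proof of Theorem~\ref{thm:lower}.}
We use the methods of Le Cam and Fano in the following form.

\begin{lemma}\label{lem:fano}
The following bounds hold for any estimator, possibly randomized, with loss $d^2$.
\begin{enumerate}
\item[(i)] If $d^2(s^0,s^1)=a$, the average risk at $s^0$ and $s^1$ is at least $ae^{-2a}/8$.
\item[(ii)] Let $\ell>0$ and $J\ge16e^{\ell/2}$, and let $s^1,\dots,s^J$ satisfy $d^2(s^j,s^{j'})\ge a$ for $j\ne j'$. Suppose that there are sequences of intensities $s^0$ and $\tilde s^j\le s^j$ such that, for all $j$,
$$\sum_i\KL(\tilde s_i^j,s_i^0)\le\frac\ell8\qquad\text{and}\qquad\sum_i\|s_i^j-\tilde s_i^j\|_1\le\frac1{16}.$$
Then the average risk at $s^1,\dots,s^J$ is at least $a/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The two losses add up to at least $a/2$. The mass of $\P_{s^0}\wedge\P_{s^1}$ is at least half the squared affinity, that is, $e^{-2a}/2$.

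(ii) Estimate $j$ by the index of a point $s^j$ nearest to $\hat s$. Under the laws $\P_{\tilde s^j}$, Fano's inequality bounds the average probability of success by $(\ell/8+\log2)/\log J\le1/4$. An observation with intensity $s^j$ is the superposition of one with intensity $\tilde s^j$ and of an independent one that is empty with probability at least $15/16$. Under the laws $\P_{s^j}$, the average probability of success is thus at most $1/2$. A failure implies $d^2(s^j,\hat s)\ge a/4$.
\end{proof}

Let $M=n/K$ and $\tau=1+\delta$. Fix distinct $\lambda,\lambda'\in\F$, write $h=h(\lambda,\lambda')$, and set
$$\ell=\log(1+Mh^2),\qquad u=2+\frac\ell\tau,\qquad m_*=\frac{\ell}{\KL_u(\lambda,\lambda')},\qquad a=m_*h^2 .$$
By \eqref{eq:compare}, $a\le\ell/2$ and $m_*\le M/2$. It suffices to show that $nR(n,K,\delta)\ge cKa$.

Take $q=\lfloor(K-1)/2\rfloor\ge K/4$ disjoint blocks of $\lceil M\rceil$ consecutive indices. We consider sequences equal to a common background, except on at most one interval in each block. They have at most $2q+1\le K$ pieces. Our priors choose the configurations of the blocks independently. For the estimation of one block, the data outside it then act only as a randomization. It is therefore enough to show that the Bayes risk in one block is at least $ca$.

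Suppose first that $a\le5+16\rho^2$. Take the background $\lambda'$ and, with probability $1/2$, replace it by $\lambda$ on the first $m=\lceil m_*\rceil$ indices of the block. The resulting sequences are in $S_K$. Since $a\le mh^2\le5+17\rho^2$, Lemma~\ref{lem:fano}(i) gives the result.

Suppose now that $a>5+16\rho^2$. Then $m_*>16$, and $m=\lfloor m_*/16\rfloor\ge m_*/32$. We claim that there are $\nu,\nu^\circ\in\F$ and intensities $\tilde\nu\le\nu^*$ such that
\begin{equation}\label{eq:bump}
\begin{gathered}
h^2(\nu^*,\nu)\ge h^2/4,\qquad mh^2(\nu^*,\nu^\circ)\le\delta,\\
m\KL(\tilde\nu,\nu)\le\ell/8,\qquad m\|\nu^*-\tilde\nu\|_1\le1/16 .
\end{gathered}
\end{equation}
Let $\tilde\lambda=\lambda\wedge(e^u\lambda')$. By \eqref{eq:split},
$$m\KL(\tilde\lambda,\lambda')\le\ell/16\qquad\text{and}\qquad m\|\lambda-\tilde\lambda\|_1\le\tau/16.$$
\begin{itemize}
\item If $\|\lambda-\tilde\lambda\|_1\le h^2/2$, take $\nu=\lambda'$, $\nu^\circ=\lambda$, $\tilde\nu=\tilde\lambda$ and $\nu^*=\tilde\lambda+(\lambda-\tilde\lambda)/\tau$. Then
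$$h^2(\nu^*,\lambda)\le\frac12\|\lambda-\nu^*\|_1=\frac{\delta}{2\tau}\|\lambda-\tilde\lambda\|_1\le\frac{h^2}4\wedge\frac\delta m,$$
and \eqref{eq:bump} follows from the triangle inequality.
\item Otherwise, \eqref{eq:split} gives $\KL_u(\lambda,\lambda')\ge\ell h^2/(2\tau)$, so $a\le2\tau$. Hence $\tau>2$ and $a\le4\delta$. Let $\nu=\nu^\circ$ be whichever of $\lambda,\lambda'$ has the larger mass, so that $\|\nu\|_1\ge h^2$. Take
$$\tilde\nu=\nu^*=\big(1-h\|\nu\|_1^{-1/2}\big)^2\nu.$$
Then $h^2(\nu^*,\nu)=h^2/2$, and $\KL(\nu^*,\nu)\le3h^2$ by \eqref{eq:elem}. Since $mh^2\le a/16$, \eqref{eq:bump} holds again.
\end{itemize}

The block contains $J=\lfloor M/m\rfloor$ disjoint intervals of length $m$. We have $J\ge16e^{\ell/2}$, because
$$\frac Mm\ge\frac{32Mh^2}{\ell}=32\,\frac{e^\ell-1}{\ell}\ge32e^{\ell/2}.$$
Take the background $\nu$, and replace it by $\nu^*$ on one of these intervals, chosen uniformly. By \eqref{eq:bump}, the resulting sequences satisfy $d^2(s,S_K)\le q\delta\le K\delta$, and they belong to $S_K$ if $\delta=0$. Two configurations of the block are at squared distance $2mh^2(\nu^*,\nu)\ge a/64$. By Lemma~\ref{lem:fano}(ii), the Bayes risk in the block is at least $a/512$.\qed

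\subsection{Proof of the lower bound in Theorem~\ref{thm:two}.}
Take two members of $\F$ at distance at least $\rho/2$. Apply Lemma~\ref{lem:fano}(i) to the constant sequence equal to one of them and to the sequence obtained by replacing its first term by the other. This gives $nR(n,2)\ge c$.

Now consider a system satisfying \eqref{eq:chain}. Set $\ell=\log(1+J)$, $h_j=h(\lambda_j,\lambda')$ and
$$a=\min_{j\le J}\frac{\ell h_j^2}{\KL_{2+\ell}(\lambda_j,\lambda')}\le\frac\ell2 .$$
We must show that $nR(n,2)\ge ca$, and we may assume $a>5+16\rho^2$. Then $\ell>10$, so $J'=\lceil J/2\rceil\ge e^\ell/4\ge16e^{\ell/2}$.

For $j\le J'$, let $m_j=\lfloor a/(16h_j^2)\rfloor\ge1$. We have $m_j\le n$, because $nh_j^2\ge2^{\lfloor J/2\rfloor}\ge\ell/32$. Let $s^j\in S_2$ be equal to $\lambda_j$ on $\{1,\dots,m_j\}$ and to $\lambda'$ elsewhere. For $j<j'$ we have $m_{j'}\ge2m_j$, and so
$$d^2(s^j,s^{j'})\ge(m_{j'}-m_j)h_{j'}^2\ge a/64 .$$
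Moreover $m_j\KL_{2+\ell}(\lambda_j,\lambda')\le\ell/16$. By \eqref{eq:split}, Lemma~\ref{lem:fano}(ii) applies, with $s^0$ constant equal to $\lambda'$ and $\tilde s_i^j=s_i^j\wedge(e^{2+\ell}\lambda')$. It gives $nR(n,2)\ge a/512$.\qed

\subsection{Proof of Theorem~\ref{thm:gap}.}
If $\sigma>0$, then \eqref{eq:split} gives $\KL_u\ge(u-1)\sigma h^2$ for all pairs in $\F$. Hence $\Lambda(M,\tau)\le\tau/\sigma$, and (i) follows from Theorem~\ref{thm:upper}.

Let $\sigma=0$. Set $\varepsilon=c/(C'+2)$, where $c$ is the constant of Theorem~\ref{thm:lower}. By \eqref{eq:compare} and dominated convergence,
$$\limsup_{x\to\infty}\frac{\KL_{2+x}(\lambda,\lambda')}x\le\int_{\{\lambda'=0\}}\lambda\dd\mu .$$
We can thus fix distinct $\lambda,\lambda'\in\F$ and $x>0$ such that $\KL_{2+x}(\lambda,\lambda')\le\varepsilon xh^2(\lambda,\lambda')$. Let $M=n/K$, $\ell=\log(1+Mh^2(\lambda,\lambda'))$ and $\tau=\ell/x$. For $M$ large enough, $\tau\ge(\log M)/(2x)\ge1$, and $\Lambda(M,\tau)\ge\tau/\varepsilon$. By Theorem~\ref{thm:lower},
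$$R(n,K,\tau-1)\ge(C'+2)K\tau/n.$$
Every estimator therefore has risk at least $(C'+1)K\tau/n$ at some $s$ with $H^2(s,S_K)\le K\tau/n$. This is (ii), with $c'=1/(2x)$.\qed

\subsection{Proof of Proposition~\ref{prop:pulse}.}
Constants depend only on $\gamma$. Let $\lambda=g(\cdot-\theta)$, $\lambda'=g(\cdot-\theta')$, $h=h(\lambda,\lambda')$ and $z=|\theta-\theta'|\in(0,1]$. First,
\begin{equation}\label{eq:sing}
\int_{\{\lambda'=0\}}\lambda\dd\mu=\int_0^zg(t)\dd t\asymp z^{1+\gamma}.
\end{equation}
Let $y(t)$ be the distance from $t$ to $\{\theta,\theta+1\}$, and let $E=\{y\le(2+|\gamma|)z\}$. Both intensities have mass at most $Cz^{1+\gamma}$ on $E$. Outside $E$, either both vanish, or the mean value theorem gives
$$|\log(\lambda/\lambda')|\le1\qquad\text{and}\qquad\big|\sqrt\lambda-\sqrt{\lambda'}\big|\le Cz\,y^{\gamma/2-1}.$$
For $\gamma\ge1$ it also gives $|\sqrt\lambda-\sqrt{\lambda'}|\ge cz\,y^{\gamma/2-1}$ when $2z\le t-\theta\le1/4$. Integrating and using \eqref{eq:sing}, we recover the classical orders \citep[see][]{IH}
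$$h^2\asymp\chi(z)=\begin{cases}z^{1+\gamma}&\text{if }\gamma<1,\\ z^2\log(e/z)&\text{if }\gamma=1,\\ z^2&\text{if }\gamma>1.\end{cases}$$

With $\beta=1\wedge(1+\gamma)$, the function $\chi(z)/z^\beta$ is non-decreasing. Among $k+1$ parameters, the largest distance is at least $k$ times the smallest. If the corresponding intensities are $\eta$-separated and lie in a ball of radius $x\eta$, then $ck^\beta\eta^2\le4x^2\eta^2$. Hence Assumption~\ref{hyp} holds.

By \eqref{eq:sing}, $\sigma>0$ exactly when $\gamma<1$. In that case the upper bound follows from Theorem~\ref{thm:gap}(i). The lower bound follows from Theorems~\ref{thm:lower} and~\ref{thm:two} and from \eqref{eq:range}.

Let $\gamma\ge1$. Only the lower bounds remain to be proved. The function $\psi$ of Lemma~\ref{lem:KL} vanishes outside $E$, so
$$\KL_u(\lambda,\lambda')\le18h^2+Cuz^{1+\gamma}\le Ch^2\Big[1+\frac u{\log(e/z)}\Big].$$
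For $M\ge1$, the choice $z=M^{-1/4}$ gives $\log(1+Mh^2)\asymp\log(1+M)\asymp\log(e/z)$. Thus $\Lambda(M,1)\ge c\log(1+M)$, which settles the case $K\ge3$.

For $K=2$ we may assume that $n$ is large. Take $\theta'=0$ and $\theta_j=n^{-1/4}b^{-j}$, where the constant $b$ is so large that $h^2$ is at least halved at each step. Keep the indices with $\theta_j\ge n^{-1/3}$. They satisfy \eqref{eq:chain} with $J\asymp\log n$, and $\KL_{2+\log(1+J)}\le Ch^2$ for each of them. Hence $\Lambda_2(n)\ge c\log\log n$.\qed

\subsection{Proof of Proposition~\ref{prop:iso}.}
Let $\varphi(u)=u$ on $[0,2]$ and $\varphi(u)=u/w(u)$ for $u\ge2$. Let $\bar\varphi$ be its least concave majorant. For $x\ge0$ and $u>0$ we have $\varphi(x)\le x$ and $\varphi(x)\le\varphi(u)(1+x/u)$. Hence $\bar\varphi(u)=u$ on $[0,2]$, and $\varphi\le\bar\varphi\le2\varphi$. The right derivative of $\bar\varphi$ is therefore the survival function of a law on $[2,+\infty]$. Let $Z:[0,1]\to[2,+\infty]$ have this law under the Lebesgue measure, so that
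$$\int_0^1\big(Z(y)\wedge u\big)\dd y=\bar\varphi(u).$$

On $\TT=[0,2]\times[0,1]$ with the Lebesgue measure, define
$$\lambda_\theta(t,y)=\begin{cases}\kappa&\text{if }\theta\le t\le\theta+1,\\ \kappa e^{-Z(y)}&\text{otherwise,}\end{cases}\qquad\frac1\kappa=\int_0^1\big(1-e^{-Z(y)/2}\big)^2\dd y .$$
Then $1\le\kappa\le3$ and $h^2(\lambda_\theta,\lambda_{\theta'})=|\theta-\theta'|$. Assumption~\ref{hyp} holds with $\rho=1$ and $D=3$. For $u\ge2$ we have $Ze^{-Z}\le(Z\wedge u)/2$, where $Ze^{-Z}=0$ if $Z=+\infty$. Therefore
$$\KL_u(\lambda_\theta,\lambda_{\theta'})=\kappa|\theta-\theta'|\int_0^1\big[(Z\wedge u)-Ze^{-Z}\big]\dd y\asymp|\theta-\theta'|\,\frac u{w(u)} .$$
Consequently, for all distinct $\theta,\theta'$ and all $\ell>0$,
$$\frac{\ell\,h^2(\lambda_\theta,\lambda_{\theta'})}{\KL_{2+\ell}(\lambda_\theta,\lambda_{\theta'})}\asymp\frac{\ell}{2+\ell}\,w(2+\ell).$$
The right-hand side increases with $\ell$. The largest value of $\ell$ is $\log(1+n/K)$ in the definition of $\Lambda(n/K,1)$, and $\log(2+\lfloor\log_2n\rfloor)$ in that of $\Lambda_2(n)$. Both are at least $\log2$. Since $w(xu)\le xw(u)$ for $x\ge1$, the result follows from Corollary~\ref{cor:rate} and Theorem~\ref{thm:two}.\qed

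\end{document}
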